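# A Short Proof of the Cornuejols–Thizy Bound for Greedy Location

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The greedy heuristic for the K-plant location problem has relative error below 1/e, as Cornuejols, Fisher and Nemhauser [4] showed. Cornuejols and Thizy [5] found the exact worst case for zero-one matrices with at most d ones in a column. It is

$$\frac{k}{d}\left(\frac1{k+1}+\cdots+\frac1d\right),$$

where k is the least nonnegative integer for which the sum in parentheses is at most 1. Badanidiyuru, Kleinberg and Lee [1] later gave the error bound $(1-1/d)^d$ for such matrices. That bound is not tight: for d = 3 it is 8/27, against 5/18.

The proof in [5] sets up a linear program in the numbers of greedy steps of each gain. It constructs two families of dual solutions, according to the size of the last gain, and leaves the comparison of the resulting bounds to the reader. We know of no other proof. (We have not seen the later working paper [11].)

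Here we prove this result (Theorem 2) without a linear program and without cases on the last gain. A harmonic sum decreases by at least 1 at each greedy step, and evaluating it at the start and at the end bounds the error. One averaging identity then gives the constant. The proof, in Sections 3 and 4, uses no outside result. Section 2 treats the other theorem of [5], on weighted problems. Its short proof is standard and is included for completeness.

**The problem.** Let $C=(c_{ij})$ be a real $m\times n$ matrix, let $K>0$ be a budget, and let column j have weight $w_j$, with $0\le w_j\le K$. The weighted plant location problem is

$$z=\max\Big\{\sum_{i=1}^m\max_{j\in J}c_{ij}\;:\;J\neq\emptyset,\ \sum_{j\in J}w_j\le K\Big\}.$$

In the *K-plant problem*, K is a positive integer and all weights are 1. We write $H_a=1+\frac12+\cdots+\frac1a$, with $H_0=0$.

## 2. The weighted problem: the effect of one greedy step

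**The Lagrangian bound.** For $u\in\mathbb R^m$ put $\rho_j(u)=\sum_i\max(0,c_{ij}-u_i)$ and

$$z_D(u)=\sum_i u_i+\max\Big\{\sum_{j\in J}\rho_j(u):\sum_{j\in J}w_j\le K\Big\},\qquad z_D=\min_u z_D(u).$$

Since $\max_{j\in J}c_{ij}\le u_i+\sum_{j\in J}\max(0,c_{ij}-u_i)$, we have $z\le z_D$.

**The heuristic.** Start from $u_i^0=\min_j c_{ij}$. Step t selects a column $j_t$ maximizing $\rho_j(u^{t-1})/w_j$ and sets $u_i^t=\max(u_i^{t-1},c_{ij_t})$. Ties are broken arbitrarily, and we read $0/0=0$ and $\rho/0=\infty$ for $\rho>0$. After the first step, the heuristic stops as soon as all $\rho_j$ vanish or the next selected column would exceed the budget.

Put $z_t=\sum_i u_i^t$. The *gain* of step t is $z_t-z_{t-1}=\rho_{j_t}(u^{t-1})$. If T steps are completed, the greedy value is $z_G=z_T$. The reference value is $z_R=z_0$. When the heuristic stops because all $\rho_j$ vanish, $z_D(u^T)=z_G$, and so $z_G=z=z_D$.

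**Theorem 1** ([5]): *For every weighted plant location problem,*

$$z_D-z_G\le (z_D-z_R)\prod_{t=1}^T\Big(1-\frac{w_{j_t}}K\Big).$$

**Proof** (the usual argument; compare [8], [12]): Each step satisfies

$$z_t-z_{t-1}\ \ge\ \frac{w_{j_t}}{K}\,(z_D-z_{t-1}).\tag{1}$$

This is clear if $w_{j_t}=0$. Otherwise let $\lambda=(z_t-z_{t-1})/w_{j_t}$. The greedy rule gives $\rho_j(u^{t-1})\le\lambda w_j$ for all j. Hence $z_D\le z_D(u^{t-1})\le z_{t-1}+\lambda K$, which is (1).

Thus $z_D-z_t\le(1-w_{j_t}/K)(z_D-z_{t-1})$. The factors are nonnegative, so the theorem follows by induction. ∎

**Corollary 1** ([4]): *For the K-plant problem, $z_D-z_G\le(1-1/K)^K(z_D-z_R)$.*

## 3. Zero-one matrices: location as partial covering

Consider the K-plant problem with a zero-one matrix, and say that column j *covers* row i if $c_{ij}=1$. Then z is the largest number of rows covered by at most K columns, and each greedy step takes a column covering as many new rows as possible.

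Let $r_t$ be z minus the number of rows covered after t steps, so that $r_0=z$. Before step t, an optimal solution covers at least $r_{t-1}$ rows that the heuristic has not yet covered. One of its columns covers at least $r_{t-1}/K$ of them. Gains are integers, so

$$r_{t-1}-r_t\ \ge\ \lceil r_{t-1}/K\rceil.\tag{2}$$

In particular, the heuristic makes K steps unless it reaches the optimum sooner.

Slavík [10] used this rounded recurrence for set covering. We combine it with harmonic charges of the kind used for that problem by Johnson [6], Lovász [9] and Chvátal [3]. Bounding a number of steps by summing reciprocal step sizes is also a familiar device; see [7].

## 4. The tight bound for the greedy location heuristic

**Theorem 2** ([5]): *Consider a K-plant problem whose matrix is zero-one and whose largest column sum is $d\ge1$. Let k be the least nonnegative integer with $H_d-H_k\le1$. Then every greedy solution satisfies*

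$$\frac{z-z_G}{z}\ \le\ \varepsilon_d:=\frac kd\,(H_d-H_k).$$

*For every d, equality holds for some problem and some resolution of ties.*

**Proof:**

**a) A numerical inequality.** We begin with a discrete form of $\ln x\le x/e$:

$$h\,(H_a-H_h)\le\varepsilon_d\,a\qquad\text{for all integers } h\ge0,\ \ 0\le a\le d.\tag{3}$$

The left side is at most 0 when $h\ge a$, so assume $h<a$. Put $g(h,a)=\frac ha(H_a-H_h)$. Then

$$g(h,a)=\Big(1-\frac ha\Big)\,g(h,a+1)+\frac ha\,g(h+1,a+1),\tag{4}$$

because both sides equal $\frac ha\big(H_{a+1}-H_h-\frac1{a+1}\big)$. Hence $\max_{0\le h<a}g(h,a)$ is nondecreasing in a. At $a=d$, the difference

$$g(h+1,d)-g(h,d)=\frac{H_d-H_h-1}{d}$$

is positive exactly when $h<k$. The maximum there is therefore $g(k,d)=\varepsilon_d$, which proves (3).

**b) The bound is valid.** Let $r=z-z_G$. We may assume $r>0$, so that $r=r_K$. For integers $x\ge0$ define

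$$\Phi(x)=\sum_{i=1}^{x}\frac1{\lceil i/K\rceil}.$$

The first K terms of this series equal 1, the next K equal 1/2, and so on.

By (2), the difference $\Phi(r_{t-1})-\Phi(r_t)$ has at least $\lceil r_{t-1}/K\rceil$ terms, and each is at least $1/\lceil r_{t-1}/K\rceil$. So every step lowers Φ by at least 1, and

$$\Phi(r)+K\le\Phi(z).\tag{5}$$

For the left side, put $h=\lceil r/K\rceil$. Then $\Phi(r)=KH_h-(Kh-r)/h$, that is,

$$\Phi(r)+K=KH_h+\frac rh.$$

For the right side, split $1,\dots,z$ into residue classes modulo K. Their sizes $a_1,\dots,a_K$ sum to z, and each is at most d because $z\le Kd$. Along a class, $\lceil i/K\rceil$ takes the values $1,2,3,\dots$, so

$$\Phi(z)=H_{a_1}+\cdots+H_{a_K}.$$

Substituting both expressions in (5) and applying (3), we obtain

$$r\ \le\ \sum_{j=1}^K h\,(H_{a_j}-H_h)\ \le\ \varepsilon_d\sum_{j=1}^K a_j\ =\ \varepsilon_d\,z.$$

**c) The bound is attained.** The example is essentially that of [5], which adapts Johnson's [6]. Since $\varepsilon_1=0$, assume $d\ge2$, so that $k\ge1$.

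Take $K=d!$, and let the rows be dK tokens stacked in K piles of height d. Each pile is a column of C, so $z=dK$. For $\ell=1,\dots,d$, divide the K tokens at level ℓ into $K/\ell$ blocks of size ℓ, and make each block a column as well.

Once the levels above ℓ are covered, no column covers more than ℓ new rows. The heuristic may therefore take the blocks level by level, from the top. Levels $d,\dots,k+1$ use $K(H_d-H_k)\le K$ steps. There remain $q=K(1-H_d+H_k)$ steps, and $q<K/k$ because $H_d-H_{k-1}>1$. These steps can all take blocks at level k, which leaves

$$kK-kq=kK(H_d-H_k)=\varepsilon_d\,z$$

rows uncovered. ∎

**Note:** Averaging between consecutive grids, as in (4), is familiar from the study of monotone Riemann sums [2]. The change in h that (4) permits is needed. In particular, k cannot in general be replaced by the last gain, as is stated in Corollary 2 of [5].

To see this, take ten disjoint copies of the columns {1,2}, {2,3}, {3,4}, and one more column covering ten further rows. Let K = 21, so that $z=50$ and $d=10$. The heuristic may take the large column, the ten middle pairs, and then ten columns of gain 1. Its relative error is 1/5, whereas $g(1,10)<0.193$.

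The proof of Theorem 2 applies directly to integer matrices, with no reduction to the zero-one case.

**Corollary 2** ([5, Corollary 3]): *Consider a K-plant problem with an integer matrix, and suppose that $d=\max_j\sum_i c_{ij}-z_R\ge1$. Then $z-z_G\le\varepsilon_d\,(z-z_R)$.*

**Proof:** Part b) shows that $r_K\le\varepsilon_d\,r_0$ for any positive integers $r_0,\dots,r_K$ that satisfy (2) and $r_0\le Kd$. If $z_G<z$, the heuristic makes K steps, and we take $r_t=z-z_t$ with $z_t$ as in Section 2. Then (2) follows from (1), $z\le z_D$ and integrality. The first gain is d, so (2) with $t=1$ gives $r_0\le Kd$. ∎

The same sum Φ gives the harmonic bound for set covering with unit weights, which is derived in [5] by a further induction on d.

**Property 1** ([6], [9]): *Let C be a zero-one matrix with at most d ones in each column, and suppose that s columns cover all its rows. Then the greedy heuristic with unit weights, continued until every row is covered, takes at most $sH_d$ columns.*

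**Proof:** Put $K=s$, so that $z=m\le sd$. The argument for (2) holds until every row is covered, and each step lowers Φ by at least 1. The number of steps is thus at most $\Phi(m)\le\Phi(sd)=sH_d$. ∎
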